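# On uniqueness and equioscillation in $\mathcal H_\infty$-optimal model reduction with equal truncated signs and a singular value gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** For single-input, single-output systems, the balanced truncation error bound is known to be attained when the sign parameters of the truncated Hankel singular values agree. We show that the same condition governs the nonconvex problem of $\mathcal H_\infty$-optimal reduction. Assume in addition that the last retained singular value is at least three times the sum of the truncated ones. Then the best real stable model of order $r$, with free feedthrough, is unique. Among models whose error is at most a third of that singular value, it is the only stationary point, and it is characterized by equioscillation at $2r+2$ frequencies. Its error is given exactly by an eigenvalue formula, and a sequence of convex programs converges to it. An example shows that no gap gives uniqueness without the sign condition. For the arrowhead models of coherent generator networks, we find the optimal first-order model in closed form.

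## 1. Introduction

Balanced truncation approximates a stable linear system with an $\mathcal H_\infty$ error of at most twice the sum of the discarded Hankel singular values [3, 5]. Reiter, Damm, Embree and Gugercin [12] proved that, for single-input, single-output (SISO) systems, this bound is the exact error whenever the discarded sign parameters are equal; see also [10]. For these systems, then, the error of balanced truncation is known. We ask what the best reduced model is, and what its error is.

For general systems this is a difficult question. Optimal $\mathcal H_\infty$ reduction is a matrix inequality problem with a nonconvex rank constraint [6], and its solution need not be unique [7]. Effective algorithms exist [4, 16], but they do not guarantee global optimality. The classical solvable case is that of equal truncated singular values, where Hankel norm approximation is optimal [1, 5, 14]. This case is nongeneric unless only one state is removed, and it still serves as the benchmark with known optimum [16]. Ruttan's sufficient condition [13] and the duality theory of [17] can certify a computed approximant, but the condition has to be checked afterwards.

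This paper has two main results, both for real SISO systems.

First, equal truncated signs force a Chebyshev alternation on the complex error curve. If a stationary model of order $r$ has error below the $r$th Hankel singular value $\sigma_r$, then this error equioscillates at $2r+2$ frequencies.

Second, under the gap condition
$$\sigma_r\ge 3(\sigma_{r+1}+\cdots+\sigma_n), \tag{1}$$
equioscillation with error at most $\sigma_r/3$ implies global optimality. Uniqueness and an exact formula for the optimal error follow. Both hypotheses can be read from the eigenvalues of the cross Gramian. They hold on a set with nonempty interior for every $n$ and $r$, and they allow complex poles and arbitrary retained signs.

The idea is a count. Each conjugate pair of peaks of the error uses up one negative sign parameter of the error system. When the truncated signs are positive, at most $r$ negative ones are available, while stationarity requires at least $r$ pairs. Equality in this count determines the phases at the peaks. It also yields the inequality that proves global optimality.

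Section 2 fixes notation and recalls the sign parameters. Section 3 proves equioscillation. Section 4 proves optimality and uniqueness, gives a counterexample with mixed signs, and derives a convergent algorithm. Section 5 treats arrowhead systems, and Section 6 concludes.

## 2. Optimal $\mathcal H_\infty$ model reduction

Transfer functions are real, rational, proper and asymptotically stable unless stated otherwise. We write $f^*(s)=f(-s)$, so $f^*=\bar f$ on the imaginary axis. The space of real polynomials of degree at most $k$ is $\mathcal P_k$. For a bilinear form $Q$ we abbreviate $Q[x]=Q(x,x)$.

Let $G$ have order (McMillan degree) $n$ and Hankel singular values $\sigma_1\ge\cdots\ge\sigma_n>0$. Fix $1\le r<n$. Let $\mathcal R_r$ be the set of transfer functions of order at most $r$, with arbitrary feedthrough, and put
$$\mathcal E_r=\inf_{R\in\mathcal R_r}\|G-R\|_\infty .$$
Glover [5] proved
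$$\sigma_{r+1}\le\mathcal E_r\le\sigma_{r+1}+\cdots+\sigma_n, \tag{2}$$
and constructed a model that satisfies the upper bound.

We write a model of order exactly $r$ as $R=g/a$, with $a$ monic and Hurwitz of degree $r$ and $g\in\mathcal P_r$ coprime to $a$. Its all-pass factor is $B=a^*/a$. The first-order variations of $R$ are
$$t=\frac{a\,\delta g-g\,\delta a}{a^2},\qquad \delta a\in\mathcal P_{r-1},\quad \delta g\in\mathcal P_r, \tag{3}$$
and by coprimality they fill $\mathcal P_{2r}/a^2$.

Let $E=G-R$. We call $R$ *stationary* if $\|E-t\|_\infty\ge\|E\|_\infty$ for all such $t$. Every local minimizer of order $r$ is stationary. A *peak* is a point of $\mathrm i\mathbb R\cup\{\infty\}$ where $|E|=\|E\|_\infty$. If some $t$ satisfies $\operatorname{Re}(\bar Et)>0$ at every peak, then a small multiple of $t$ reduces the error, so $R$ is not stationary.

### 2.1. Sign parameters and the Hankel operator

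Every transfer function $F$ has a minimal balanced realization with $A=SA^\top S$ and $b=Sc^\top$, where $S=\operatorname{diag}(s_i)$ holds the *sign parameters* $s_i=\pm1$ [9, 12]. Let $n_\pm(F)$ count the signs of each kind. With $x(s)=(sI-A)^{-1}b$, the Loewner kernel of $F$ is
$$L_F(s,t)=\frac{F(t)-F(s)}{s-t}=x(s)^\top Sx(t). \tag{4}$$

Let $H^2$ be the real Hardy space of the right half-plane, and $\Pi_+$ the orthogonal projection onto it. The kernel (4) represents the self-adjoint Hankel operator $\Gamma_Ff=\Pi_+(Ff^*)$. Its nonzero eigenvalues are the signed Hankel singular values $s_i\sigma_i$ of $F$. Its range consists of the strictly proper functions with the denominator of $F$. We also recall that
$$\|\Gamma_F\|\le\|F\|_\infty,\qquad 2\operatorname{tr}\Gamma_F=F(0)-F(\infty). \tag{5}$$

After replacing $G$ by $-G$ if necessary, the sign condition of [12] reads
$$s_{r+1}=\cdots=s_n=+1. \tag{6}$$
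Let $p$ and $q$ be the numbers of positive and negative signs among $s_1,\dots,s_r$. Then $p+q=r$, and (6) says that $n_-(G)=q$.

**Lemma 2.1.** *The infimum $\mathcal E_r$ is attained. If $R\in\mathcal R_r$ and $\|G-R\|_\infty\le\lambda<\sigma_r$, then $R$ has order $r$, $n_+(R)=p$, $n_-(R)=q$, and all its Hankel singular values are at least $\sigma_r-\lambda$. The coefficient pairs $(a,g)$ of these models form a compact set.*

*Proof.* The operator $\Gamma_G$ has $p$ eigenvalues that are at least $\sigma_r$ and $q$ that are at most $-\sigma_r$. Weyl's inequalities and $\operatorname{rank}\Gamma_R\le r$ give the second assertion.

Now take a sequence in $\mathcal R_r$ with bounded errors. Scale each numerator–denominator pair to unit length and pass to a limit $(a,g)$. Then $|g|\le C|a|$ on the right half-plane. Hence $a\neq0$ and $g/a\in\mathcal R_r$, and the error of $g/a$ is at most the lower limit of the errors. This proves existence. If that limit is below $\sigma_r$, then $g/a$ has order $r$, so $a$ has degree $r$, is Hurwitz, and is coprime to $g$. This proves compactness. ∎

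## 3. Equioscillation results

Given frequencies $0=\omega_0<\omega_1<\cdots<\omega_r$, put $\zeta_{\pm j}=\pm\mathrm i\omega_j$ and
$$\Omega(s)=\prod_{|j|\le r}(s-\zeta_j),\qquad \Lambda(f)=\sum_{|j|\le r}\frac{f(\zeta_j)}{\Omega'(\zeta_j)}-\lim_{s\to\infty}\frac{f(s)}{s^{2r}} .$$
The number $\Omega'(\zeta_j)$ is real and has sign $(-1)^j$. By the residue theorem, $\Lambda$ vanishes on $\mathcal P_{2r}$.

**Definition 3.1.** An order-$r$ model $R=g/a$ *equioscillates* if, for some such frequencies, the error $E=G-R$ satisfies
$$E(\zeta_j)=(-1)^j\lambda B(\zeta_j)\quad(|j|\le r),\qquad E(\infty)=-\lambda,\qquad \lambda=\|E\|_\infty. \tag{7}$$

In other words, $E/B$ takes the extreme values $\lambda$ and $-\lambda$ alternately at $2r+2$ points of the extended imaginary axis.

### 3.1. Peaks of the error and negative signs

Normalize $\|E\|_\infty=1$ and consider the Pick kernel
$$N_E(s,t)=\frac{1-E(s)E(t)}{s+t}.$$
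At a finite peak $\zeta$, the number $-E'(\zeta)/E(\zeta)$ is real. We take it as the value of $N_E(\zeta,-\zeta)$. It is the limit of $N_E(\zeta+\varepsilon,-\zeta+\varepsilon)$ as $\varepsilon\downarrow0$.

Let $\mathcal F$ be the space of real functionals built from finitely many values and derivatives in the open right half-plane and finitely many values $\delta_\zeta$ at finite peaks. Applying a functional in each variable turns $L_F$ and $N_E$ into real symmetric forms on $\mathcal F$. By (4), $L_F$ has at most $n_-(F)$ negative squares.

Let $\mathcal N\subset\mathcal F$ consist of the finite sums $\sum_\zeta\gamma_\zeta\delta_\zeta$ over finite peaks that satisfy
$$\gamma_{-\zeta}=\overline{\gamma_\zeta}=-\gamma_\zeta E(\zeta). \tag{8}$$
Each pair of nonzero peaks $\pm\zeta$ contributes one real dimension to $\mathcal N$. The origin contributes one if $E(0)=-1$.

**Lemma 3.1.**

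1. *$|L_E[\ell]|\le N_E[\ell]$ for all $\ell\in\mathcal F$. If $\ell=\langle\cdot,f\rangle$ with $f\in H^2$ rational, then $N_E[\ell]\le\|f\|^2$.*
2. *If $\ell\in\mathcal N$, then $L_E(\ell,\cdot)=-N_E(\ell,\cdot)$.*
3. *If $E$ is not all-pass, then $L_E$ is negative definite on $\mathcal N$. In particular $\dim\mathcal N\le n_-(E)$.*

*Proof.* (1) Let $\ell=\langle\cdot,f\rangle$ and $k=\Pi_+(E^*f)$. Then $L_E[\ell]=\langle Ef^*,f\rangle$ and $N_E[\ell]=\|f\|^2-\|k\|^2$. Moreover,
$$2\|k\|^2\pm L_E[\ell]=\langle E(k\pm f^*),\,f\pm k^*\rangle\le\|f\|^2+\|k\|^2 .$$
For general $\ell$, shift all its points to the right by $\varepsilon$ and let $\varepsilon\downarrow0$.

(2) At a peak we have $E(\zeta)E(-\zeta)=1$, so $N_E(\zeta,t)=E(\zeta)L_E(-\zeta,t)$. Now use (8).

(3) Suppose $0\ne\ell\in\mathcal N$ and $N_E[\ell]=0$. Since $N_E\ge0$, we get $N_E(\ell,\delta_t)=0$ for all $t>0$. Put $f(t)=\sum_\zeta\gamma_\zeta/(t+\zeta)$. By (8), this identity reads $f=Ef^*$, so $E$ is all-pass. ∎

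**Remark 3.1.** Part 1 is the positivity of the two-component kernel of de Branges and Rovnyak [2]. The interplay of passivity with a signature is also classical in network theory [15].

### 3.2. Stationary models equioscillate

**Theorem 3.1.** *Let $R$ be a stationary model of order $r$ with $n_-(R)\ge n_-(G)$. This inequality holds whenever (6) holds and $\|G-R\|_\infty<\sigma_r$. Then $R$ equioscillates. Unless $G-R$ has constant modulus on the axis, the $2r+2$ points in (7) are its only peaks.*

*Proof.* The second sentence follows from Lemma 2.1. Normalize $\|E\|_\infty=1$.

*Case 1: $E$ is not all-pass.* We have
$$n_-(E)\le n_-(G)+n_+(R)\le r .$$
By Lemma 3.1, there are at most $r$ pairs of finite nonzero peaks. On the other hand, there are at least $2r+2$ peaks. Otherwise some $t\in\mathcal P_{2r}/a^2$ would interpolate $E$ at all of them, contradicting stationarity.

The peaks are therefore $0$, $\infty$ and exactly $r$ pairs $\zeta_{\pm j}$. Also $E(0)=1$, since $E(0)=-1$ would give $\dim\mathcal N=r+1$.

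Conjugate-symmetric data at these peaks form a real space of dimension $2r+2$. The variations $t$ fill the hyperplane $\Lambda(a^2t)=0$ in it. By stationarity, this hyperplane misses the open convex cone where $\operatorname{Re}(\bar Et)>0$ at every peak. Hence $\Lambda(a^2t)$ has constant sign on that cone. It follows that the numbers $a(\zeta_j)^2E(\zeta_j)/\Omega'(\zeta_j)$ and $-E(\infty)$ are real and have a common sign. Taking $j=0$ shows that they are positive, which is (7).

*Case 2: $E=\pm d^*/d$ with $d$ Hurwitz.* Write $a=a_1a_2$ and $d=a_1d_2$, where $a_1=\gcd(a,d)$ has degree $r_1$. The ranges of $\Gamma_R$ and $\Gamma_E$ meet in dimension $r_1$. Thus $\Gamma_G=\Gamma_R+\Gamma_E$ has the inertia of the direct sum of these two nondegenerate forms, restricted to a subspace of codimension $r_1$. This gives
$$n_-(G)\ge n_-(R)+n_-(E)-r_1,$$
so $n_-(E)\le r_1$.

The nonzero eigenvalues of $\Gamma_E$ are $\pm1$, and their sum is at most $1$ by (5). Hence $\deg d\le2r_1+1$, and equality forces $E(0)=1$. With $z=d_2a_2^*$, we obtain $E/B=\pm z^*/z$ and $\deg z\le r+1$. For $t=\pm w/a^2$ we have, on the axis,
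$$\bar Et=\frac{|z|^2}{|a|^2}\,\frac{w}{(z^*)^2}.$$

If $\deg z\le r$, the choice $w=(z^*)^2(1-s^2)^{r-\deg z}$ contradicts stationarity. So $\deg z=r+1$, which implies $E(0)=1$ and $\deg d_2\ge1$.

Suppose $a_2$ is not constant. Then $z^*$ has roots $x_1,x_2$ with $\operatorname{Re}x_1>0>\operatorname{Re}x_2$. Take
$$w=\frac{\gamma\,(z^*)^2}{(x_1-s)(s-x_2)},\qquad|\gamma|=1 .$$
On the extended axis, $\bar Et$ is a positive multiple of $\gamma(s+\bar x_1)/(s-x_2)$. This fraction takes its values in a closed disk not containing zero, so a suitable $\gamma$ makes $\operatorname{Re}(\bar Et)$ positive everywhere. Replacing the coefficients of $w$ by their real parts preserves this property, again contradicting stationarity.

Therefore $E/B=z^*/z$ with $z$ Hurwitz of degree $r+1$. Its phase decreases from $0$ to $-(r+1)\pi$ along the positive imaginary axis, which gives (7). ∎

## 4. On the global optimality of equioscillating models

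In real approximation on an interval, alternation implies optimality by a count of zeros. That argument is not available for complex errors. We replace it with a lower bound that keeps track of signs.

### 4.1. A lower bound from frequency samples

Fix $\boldsymbol\omega=(\omega_1,\dots,\omega_r)$. For $f\in\mathcal P_r$, let $f_r$ be the coefficient of $s^r$. Define an inner product and a symmetric form on $\mathcal P_r$ by
$$\langle f,h\rangle_{\boldsymbol\omega}=\sum_{|j|\le r}\frac{f^*(\zeta_j)h(\zeta_j)}{|\Omega'(\zeta_j)|}+f_rh_r,\qquad K_F(f,h)=\Lambda(Ffh).$$
The triangle inequality gives
$$|K_F[f]|\le\|F\|_\infty\|f\|_{\boldsymbol\omega}^2. \tag{9}$$
Let $\kappa_1(\boldsymbol\omega)\ge\cdots\ge\kappa_{r+1}(\boldsymbol\omega)$ be the eigenvalues of $K_G$ relative to this inner product. They depend on $G$ only through $G(0)$, $G(\infty)$ and the $r$ samples $G(\mathrm i\omega_j)$.

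**Lemma 4.1.** *The form $K_F$ has at most $n_+(F)$ positive and $n_-(F)$ negative squares, with equality if $F$ has order at most $r$. Consequently, every stable model $R$, of any order, with $n_+(R)\le p$ satisfies*
$$\|G-R\|_\infty\ge\kappa_{p+1}(\boldsymbol\omega).$$

*Proof.* The polynomial $-\Omega$ has no zeros in the open left half-plane and is positive on the negative axis. So $\varphi=f/\sqrt{-\Omega}$ is analytic there and real on the negative axis. The residue theorem and the sign symmetry of the realization of $F$ give
$$K_F[f]=c\,\varphi(A)^2b=(\varphi(A)b)^\top S\,(\varphi(A)b).$$
If the order of $F$ is at most $r$, the map $f\mapsto\varphi(A)b$ is onto by reachability. This proves the first assertion. The second follows from (9) and Weyl's inequality for $K_G=K_R+K_{G-R}$. ∎

If $R$ equioscillates at $\boldsymbol\omega$, then for every $h\in\mathcal P_r$,
$$K_R(a,h)=\Lambda(gh)=0,\qquad K_E(a,h)=\lambda\langle a,h\rangle_{\boldsymbol\omega}. \tag{10}$$
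Thus $\lambda$ is an eigenvalue of $K_G$ with eigenvector $a$. The main task is to show that it is the $(p+1)$st one.

### 4.2. The Pick form at the peaks

Throughout this subsection, (6) holds and $R=g/a$ equioscillates with error $\lambda\le\sigma_r/3$. We scale so that $\lambda=1$.

Identify $u\in\mathcal P_{r-1}$ with $u/a\in H^2$. This gives an $r$-dimensional Euclidean space $\mathcal H=H^2\ominus BH^2$, with reproducing kernel $N_B$. Even and odd polynomials are orthogonal in $\mathcal H$. We write $u=u_e+u_o$ for the even and odd parts.

Let $\Gamma$ be the restriction of $\Gamma_R$ to its range $\mathcal H$. Partial fractions show that $\Gamma u$ is determined by
$$a^*\,\Gamma u\equiv g\,u^*\pmod a. \tag{11}$$
In the same way, $\Gamma_Bu=u^*$. By Lemma 2.1, $\Gamma$ has $q$ negative eigenvalues and
$$\|\Gamma^{-1}\|\le\tfrac12. \tag{12}$$

By (7) and (8), the functional $\sum_{1\le|j|\le r}\eta_ja(\zeta_j)\delta_{\zeta_j}$ lies in $\mathcal N$ exactly when
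$$\eta_{-j}=\bar\eta_j=(-1)^{j+1}\eta_j .$$
Applied to $u/a$, its terms with odd $j$ sample $u_e$ at $\lceil r/2\rceil$ positive frequencies. Its terms with even $j$ sample $u_o$ at $\lfloor r/2\rfloor$ positive frequencies. These numbers are the dimensions of the even and odd subspaces of $\mathcal H$.

Hence each $u\in\mathcal H$ determines a unique functional $\ell_u$ of this kind that agrees with $\langle\cdot,u\rangle$ on $\mathcal H$. It involves only odd $j$ if $u$ is even, and only even $j$ if $u$ is odd. Define
$$P(u,v)=N_E(\ell_u,\ell_v).$$

The next lemma uses the fact that $R$ already accounts for every negative sign of $G$.

**Lemma 4.2.** $0\le P\le2(I+\Gamma^{-1})^{-1}$.

*Proof.* By Lemma 3.1, $P\ge0$. The same lemma shows that $Q=\frac12(N_E-L_E)$ is nonnegative and that
$$Q(\ell_u,\cdot)=N_E(\ell_u,\cdot)=-L_E(\ell_u,\cdot).$$
For $h\in\mathcal H$, let $m_h=\langle\cdot,h/a\rangle\in\mathcal F$. Then
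$$L_E[\ell_u+m_h]=N_E[m_h]-\tfrac12Q[\ell_u]-\tfrac12Q[\ell_u+2m_h]\le\|h\|^2-\tfrac12P[u].$$
Put $k=u+h$. By (4), $L_R[\ell_u+m_h]=\langle\Gamma k,k\rangle$. Therefore
$$L_G[\ell_u+m_h]\le\langle\Gamma k,k\rangle+\|k-u\|^2-\tfrac12P[u].$$
The right side, as a form in $(k,u)$, thus has at most $n_-(G)=q$ negative squares. Its $k$-block is $I+\Gamma$, which by (12) is invertible and has $q$ negative eigenvalues. So the Schur complement
$$I-(I+\Gamma)^{-1}-\tfrac12P=(I+\Gamma^{-1})^{-1}-\tfrac12P$$
is nonnegative. ∎

The block of $P$ coupling even and odd polynomials can be computed from the frequencies and $a$. Factor $\Omega=\Omega_0\Omega_1$, where the monic polynomials $\Omega_0$ and $\Omega_1$ collect the roots $\zeta_j$ with $j$ even and odd, respectively. Then $\Omega_0$ is an odd polynomial and $\Omega_1$ is an even one. Their degrees are $r$ and $r+1$, in some order.

**Lemma 4.3.** *Let $\alpha,v\in\mathcal P_{r-1}$, with $\alpha$ even and $\Omega_1v+\Omega_0\alpha\equiv0\pmod a$. Then $\langle v_o,z\rangle=P(v_e,z)$ for every odd $z\in\mathcal H$.*

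*Proof.* Let $\eta_j$ ($j$ odd) and $\eta'_k$ ($k$ even) be the coefficients of $\ell_{v_e}$ and $\ell_z$. Put
$$F(s)=\sum_{j\ \mathrm{odd}}\frac{\eta_ja(\zeta_j)}{s-\zeta_j}.$$
Applying $\ell_{v_e}$ to the reproducing kernel and using $\eta_{-j}=\eta_j$, we find
$$v_e(s)=\sum_{j\ \mathrm{odd}}\eta_j\frac{a(s)a(\zeta_j)-a^*(s)a^*(\zeta_j)}{s+\zeta_j}=-(aF^*+a^*F)(s).$$

Write $\Omega_1v+\Omega_0\alpha=a\chi$ with $\chi\in\mathcal P_r$. The even part of this identity is $2\Omega_1v_e=a\chi+a^*\chi^*$. So $h=\chi+2\Omega_1F^*\in\mathcal P_r$ satisfies $ah+a^*h^*=0$. Since $a$ and $a^*$ are coprime, $h$ is a constant multiple of $a^*$, and substitution shows that $h=0$.

The odd part of the identity now gives $v_o=a^*F-aF^*$ at the roots of $\Omega_0$. Since $\eta'_{-k}=-\eta'_k$,
$$\langle v_o,z\rangle=\sum_k\eta'_kv_o(\zeta_k)=2\sum_k\eta'_k\,a^*(\zeta_k)F(\zeta_k). \tag{13}$$

On the other hand, $L_B(\ell_{v_e},\ell_z)=\langle v_e^*,z\rangle=0$. By Lemma 3.1,
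$$P(v_e,z)=-(L_E+L_B)(\ell_{v_e},\ell_z).$$
For $j$ odd and $k$ even, (7) gives
$$-(L_E+L_B)(\zeta_j,\zeta_k)=\frac{2B(\zeta_k)}{\zeta_k-\zeta_j}.$$
Multiplying by $\eta_j\eta'_ka(\zeta_j)a(\zeta_k)$ and summing yields the right side of (13). ∎

**Proposition 4.1.** *Under the assumptions of this subsection, $\lambda$ is a simple eigenvalue of $K_G$, and $\lambda=\kappa_{p+1}(\boldsymbol\omega)$.*

*Proof.* For $\theta\ge1$, put
$$D_\theta=\theta K_R+K_E-\langle\cdot,\cdot\rangle_{\boldsymbol\omega}.$$
By (10), $a$ lies in the kernel of every $D_\theta$. By Lemmas 2.1 and 4.1, the restriction of $D_\theta$ to the complement $\mathcal P_{r-1}$ has $p$ positive and $q$ negative squares for large $\theta$. It suffices to show that this restriction is nonsingular for every $\theta\ge1$.

Suppose instead that $0\ne f\in\mathcal P_{r-1}$ satisfies $D_\theta(f,\cdot)=0$.

*Step 1: a polynomial identity.* Let $h\in\mathcal P_{2r}$ interpolate the values of $(\theta R+E)f-(-1)^jf^*$ at the points $\zeta_j$. The kernel equation says that
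$$\sum_j\frac{h(\zeta_j)\zeta_j^k}{\Omega'(\zeta_j)}=0,\qquad k=0,\dots,r.$$
Hence $\deg h\le r-1$. Put
$$w=ah-\theta gf,\qquad y=a^*f-af^*.$$
Both have degree at most $2r-1$, and (7) gives $w(\zeta_j)=(-1)^jy(\zeta_j)$. So there are $\alpha,\beta\in\mathcal P_{r-1}$ with
$$w=\Omega_1\beta+\Omega_0\alpha,\qquad y=\Omega_1\beta-\Omega_0\alpha .$$
Since $y$ is odd, $\Omega_1\beta_e=\Omega_0\alpha_o$. Coprimality and the degree bounds force both sides to vanish. Thus $\alpha$ is even and $\beta$ is odd.

*Step 2: an equation in $\mathcal H$.* Since $\Omega_1$ and $a$ are coprime, there is $v\in\mathcal P_{r-1}$ with $\Omega_1v+\Omega_0\alpha\equiv0\pmod a$. The congruence $a^*w+\theta gy\equiv0$ becomes
$$a^*(v-\beta)\equiv\theta g(v+\beta)\pmod a .$$
Put $\xi=v-\beta$, so that $\xi_e=v_e$. By (11),
$$\xi=\theta\Gamma\big((v+\beta)^*\big)=\theta\Gamma(\xi-2v_o).$$
Here $\xi\ne0$, because $\Omega_1(v+\beta)\equiv y\equiv a^*f\not\equiv0$.

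Let $M=I-(\theta\Gamma)^{-1}$. Then $M\xi=2v_o$, and Lemma 4.3 gives
$$\langle M\xi,\xi_e\rangle=0,\qquad\langle M\xi,\xi_o\rangle=2P(\xi_e,\xi_o). \tag{14}$$

*Step 3: the estimate.* Put $\rho=1/(2\theta)\le\frac12$. By (12), the spectrum of $M$ lies in $[1-\rho,1+\rho]$. For $|x|\le\frac12$ we have
$$(1+x)(1-2\rho x)\ge\tfrac12(1+\rho),$$
by concavity and inspection of the endpoints. Lemma 4.2 therefore gives
$$0\le P\le CM,\qquad C=\frac4{1+\rho}. \tag{15}$$

Let $X$ and $Y$ be the norms of $\xi_e$ and $\xi_o$ in the inner product defined by $M$. The first equation in (14) gives
$$\langle M\xi_e,\xi_o\rangle=-X^2,\qquad\langle M\xi,\xi_o\rangle=Y^2-X^2=\langle M\xi,\xi\rangle>0 .$$
By (15), the form $2P-CM$ has norm at most $C$ in this inner product. The second equation in (14) thus gives $Y^2-X^2\le C(XY-X^2)$. Dividing by $Y-X>0$, we obtain
$$X+Y\le CX. \tag{16}$$
In particular $X>0$.

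Wielandt's inequality [8] states that $|\langle M\xi_e,\xi_o\rangle|\le\rho XY$ for orthogonal vectors $\xi_e,\xi_o$ when the spectrum of $M$ lies in $[1-\rho,1+\rho]$. Hence $X\le\rho Y$. Now (16) gives $C\ge1+1/\rho$, that is, $4\rho\ge(1+\rho)^2$. This is false for $\rho<1$. ∎

### 4.3. Uniqueness and the exact optimal error

**Theorem 4.1.** *Let $G$ be a real stable SISO system of order $n$, and let $1\le r<n$. Suppose that (6) holds and that $\mathcal E_r\le\sigma_r/3$, as is guaranteed by (1).*

1. *There is exactly one $R_\star\in\mathcal R_r$ with $\|G-R_\star\|_\infty=\mathcal E_r$.*
2. *For $R\in\mathcal R_r$ with $\|G-R\|_\infty\le\sigma_r/3$, the following are equivalent: $R=R_\star$; $R$ is a local minimizer; $R$ is stationary; $R$ equioscillates.*
3. *If $p$ is the number of positive signs among $s_1,\dots,s_r$, then*
$$\mathcal E_r=\max_{0<\omega_1<\cdots<\omega_r}\kappa_{p+1}(\boldsymbol\omega). \tag{17}$$

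*If $p=0$, both occurrences of "$\le\sigma_r/3$" may be replaced by "$<\sigma_r$".*

*Proof.* That (1) implies the hypothesis follows from (2). By Lemma 2.1, an optimal model exists, and every model under consideration has order $r$. An optimal model is a local minimizer, a local minimizer is stationary, and a stationary model equioscillates by Theorem 3.1.

Conversely, let $R=g/a$ equioscillate at $\boldsymbol\omega$ with error $\lambda\le\sigma_r/3$. By Proposition 4.1, $\lambda=\kappa_{p+1}(\boldsymbol\omega)$ is a simple eigenvalue of $K_G$. If $p=0$, this conclusion needs only $\lambda<\sigma_r$. Indeed, $K_R$ is then negative semidefinite with kernel $\mathbb Ra$, and (9) and (10) apply.

Let $\tilde R\in\mathcal R_r$ have error $\tilde E=G-\tilde R$ with $\|\tilde E\|_\infty\le\lambda$. Then $n_+(\tilde R)=p$. By Lemma 4.1, the span of the leading $p+1$ eigenvectors of $K_G$ contains a nonzero $f$ with $K_{\tilde R}[f]\le0$. For this $f$,
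$$\lambda\|f\|^2_{\boldsymbol\omega}\le K_G[f]\le K_{\tilde E}[f]\le\lambda\|f\|_{\boldsymbol\omega}^2 .$$
Equality holds throughout. Since $\lambda$ is simple, $f$ is a multiple of $a$. Equality in (9) then forces $\tilde E=E$ at all $2r+2$ points in (7). The function $R-\tilde R$ has order at most $2r$, so it vanishes identically.

Thus $R$ is the unique optimal model, which proves parts 1 and 2. Lemma 4.1, applied to $R_\star$, gives $\mathcal E_r\ge\kappa_{p+1}(\boldsymbol\omega)$ for every $\boldsymbol\omega$. Equality holds at the equioscillation frequencies. ∎

By (17) and Lemma 4.1, even a stable model of higher order cannot beat $R_\star$ unless it has more than $p$ positive sign parameters.

**Remark 4.1.** Certifying a rational approximant by a quadratic form on its extremal points goes back to Ruttan [13]. Zhang, Yang, Yang and Zhang [17] express that certificate through the smallest singular value of a weighted matrix, and show that their dual bound is exact precisely when Ruttan's condition holds. Formula (17) uses an eigenvalue selected by the sign parameters instead. It concerns real stable models, and its exactness follows from hypotheses on $G$ alone.

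### 4.4. An example with mixed signs and two optimal models

The sign condition cannot be traded for a larger gap. The following example uses symmetry breaking, as in [7].

**Example 4.1.** Use the disk variable $z=(1-s)/(1+s)$. For $T\ge1$ and $0<\varrho<1$, put
$$G=z(T+h),\qquad h=\tfrac12(\beta-\beta^3),\qquad\beta=\frac{z^2+\varrho}{1+\varrho z^2}.$$
The order of $G$ is at most $7$, and $\|G-Tz\|_\infty\le1$. Hence $\sigma_1\ge T-1$, while the remaining singular values sum to at most $6$. We show that for every $T$, the optimal first-order model is not unique once $\delta=1-\varrho$ is small enough.

Since $G$ is odd in $z$, the map $R(z)\mapsto-R(-z)$ preserves the error. A unique optimal model would be odd, hence of the form $cz$ with $c$ real. At points where $\beta=\mathrm i$ we have $h=\mathrm i$, so every such model has error at least $1$.

Now take $\tau=1/8$, $\alpha=\tau/T$ and $R=(Tz+\tau)/(1-\alpha z)$. On the unit circle,
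$$|G-R|=|h-k|,\qquad k=\frac{\tau(1+z^2)}{z(1-\alpha z)},\qquad|k|\le\tfrac27 .$$
Write $\beta=e^{\mathrm i\psi}$, so that $|h|=|\sin\psi|$. Where $|\sin\psi|\le\frac12$, the error is at most $11/14$. Elsewhere, uniformly,
$$1+z^2=\mathrm i\delta\cot(\psi/2)+O(\delta^2),\qquad k=\delta\tau\cot(\psi/2)\,\frac{\pm1+\mathrm i\alpha}{1+\alpha^2}+O(\delta^2).$$
The modulus of $h$ equals $1$ only at $\psi=\pi/2$ and $\psi=-\pi/2$. At both, $\operatorname{Re}(\bar hk)/\delta$ tends to $\tau\alpha/(1+\alpha^2)>0$. Thus $\|G-R\|_\infty<1$ for small $\delta$, and no optimal model is odd.

For $T\ge19$ the gap condition (1) holds, so by Theorem 4.1 the truncated signs must be mixed.

### 4.5. Computing the optimal model

Theorem 4.1 turns a standard local method, the minimax Gauss–Newton iteration [11], into a global one. Given $R=g/a$, solve the convex problem
$$\min_{t\in\mathcal P_{2r}/a^2}\|G-R-t\|_\infty=:\|G-R\|_\infty-\Delta .$$
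Stop if $\Delta=0$. Otherwise write a minimizer $t$ in the form (3), and replace $R$ by
$$R(\eta)=\frac{g+\eta\,\delta g}{a+\eta\,\delta a}.$$
Here $\eta$ is the largest of $1,\frac12,\frac14,\dots$ for which $R(\eta)$ is stable and the error decreases by at least $\eta\Delta/2$.

**Corollary 4.1.** *Under (1) and (6), this iteration converges to $R_\star$ from every initial model in $\mathcal R_r$ with error at most $\sigma_r/3$. In particular, it converges from Glover's approximant.*

*Proof.* The iterates stay in the compact set of Lemma 2.1. Since $\|t\|_\infty\le2\|G-R\|_\infty$, the increments $(\delta a,\delta g)$ are uniformly bounded. So there are constants $\eta_0,C>0$ such that, for $\eta\le\eta_0$, the model $R(\eta)$ is stable and
$$\|G-R(\eta)\|_\infty\le\|G-R\|_\infty-\eta\Delta+C\eta^2 .$$
Each accepted step is therefore at least $\frac12\min\{1,\eta_0,\Delta/(2C)\}$, and hence $\Delta\to0$.

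If an accumulation point were not stationary, the numerator of an improving variation would keep $\Delta$ bounded below at nearby iterates. So every accumulation point is stationary, and it equals $R_\star$ by Theorem 4.1. The last assertion follows from (2). ∎

## 5. Systems with arrowhead realizations

The aggregate models of coherent generators studied in [12] have minimal stable arrowhead realizations, with transfer functions
$$G(s)=\frac{\gamma}{s-d_1-\sum_{i=2}^n\dfrac{\alpha_i\beta_i}{s-d_i}},\qquad\gamma>0,\quad d_i<0,\quad\alpha_i\beta_i<0. \tag{18}$$
By [12, Corollary 5.2], their sign parameters are $(+1,-1,\dots,-1)$. Thus $-G$ satisfies (6) for every $r\ge1$, and Theorem 4.1 applies at each order satisfying (1). At order one, no gap assumption is needed.

**Corollary 5.1.** *Let $G$ be a minimal stable system of the form (18) with $n\ge2$, and put $m=G(0)/2$. The optimal first-order model is unique, and*
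$$\mathcal E_1=\tfrac12\big(\|G-m\|_\infty-m\big),\qquad R_\star(s)=m+(m+\mathcal E_1)\frac{\mu-s}{\mu+s}.$$
*Here $\mu>0$ is determined by requiring $(\mu-\mathrm i\omega)/(\mu+\mathrm i\omega)$ to have the phase of $G(\mathrm i\omega)-m$ at a frequency $\omega>0$ maximizing $|G(\mathrm i\omega)-m|$.*

*Proof.* By (5), $\sigma_1-\sigma_2-\cdots-\sigma_n=m>0$. So $\mathcal E_1<\sigma_1$ by (2), and Theorem 4.1 applies to $-G$ with $p=0$.

For $r=1$, in the orthonormal basis $\omega/\sqrt2$, $s/\sqrt2$, the form $K_G$ has the matrix
$$\frac12\begin{bmatrix}G(0)-\operatorname{Re}G(\mathrm i\omega)&\operatorname{Im}G(\mathrm i\omega)\\ \operatorname{Im}G(\mathrm i\omega)&\operatorname{Re}G(\mathrm i\omega)\end{bmatrix}.$$
Its eigenvalues are $\frac12\big(m\pm|G(\mathrm i\omega)-m|\big)$. Formula (17) for $-G$ gives the value of $\mathcal E_1$.

Equioscillation gives $R_\star(0)=2m+\mathcal E_1$ and $R_\star(\infty)=-\mathcal E_1$, so $R_\star$ has the stated form. At a maximizing frequency,
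$$m+2\mathcal E_1=|G-m|\le|R_\star-m|+|G-R_\star|\le m+2\mathcal E_1 .$$
Equality in the triangle inequality gives the phase condition. ∎

**Example 5.1.** The four-generator model in [12, Example 5.1] has the reported Hankel singular values
$$11.63,\quad7.13,\quad3.53\times10^{-2},\quad8.48\times10^{-5},\quad4.12\times10^{-8}.$$
Condition (1) holds for $r=2,3,4$, and Corollary 5.1 covers $r=1$. At each of these orders, the $\mathcal H_\infty$-optimal model is therefore unique, and its error is given by (17) applied to $-G$.

## 6. Conclusion

The sign condition that makes the balanced truncation bound exact also gives a Chebyshev theory for optimal $\mathcal H_\infty$ reduction of real SISO systems. It forces stationary models with error below $\sigma_r$ to equioscillate. Together with the gap condition (1), it yields a unique optimal model, the error formula (17), and a descent method that converges to that model from Glover's approximant.

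Example 4.1 shows that the sign condition cannot be dropped. We do not know how far the factor $3$ in (1) can be lowered, and we have not established a convergence rate or a multivariable version.
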